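\documentclass[10pt,a4paper,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic}

\def\x{\mathbf x}\def\m{\mathbf m}\def\h{\mathbf h}\def\v{\mathbf v}
\def\X{\mathbf X}\def\Z{\mathbf Z}\def\Y{\mathbf Y}\def\W{\mathbf W}
\def\B{\mathbf B}\def\F{\mathbf F}\def\I{\mathbf I}\def\U{\mathbf U}
\def\V{\mathbf V}\def\Sm{\mathbf S}\def\Rm{\mathbf R}
\def\Ga{\mathbf\Gamma}
\def\A{\mathcal A}\def\Sp{\mathcal S}\def\Rk{\mathcal R}
\def\E{\mathbb E}\def\pE{\widetilde{\mathbb E}}
\def\qed{\hfill$\blacksquare$}
\DeclareMathOperator{\Tr}{Tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{proof_lm}{Proof of Lemma}
\newtheorem{proof_thm}{Proof of Theorem}

\begin{document}

\title{Near-Optimal Semidefinite Penalties for Given Sensors in Quadratic Basis Pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
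We ask which convex penalty should be used for sparse phase retrieval or phase calibration once the sensors are given. The competitors are all penalties with a semidefinite representation of size $r$, and they may depend on the sensors in any way. We compare them by the mean error they guarantee, with noise amplification $\kappa$, for $L$ random $K$-sparse signals in $\mathbb C^N$ with Gaussian amplitudes and unit total energy. For every set of $M$ sensors of normalized energy and every $r\ge 3MNL$, we prove that a weighted trace on a higher order lift is as good as every competitor, up to an additive $\delta$. The weights are found by convex optimization. The size of the lift and the number of semidefinite programs solved are at most $\exp((\kappa\log r/\delta)^C)$, where $C$ is an absolute constant. For Gaussian sensors with $\delta^{-C}\le M\le \min(K^2,N)/(L\log r/\delta)^C$, we then prove that, with probability $1-\delta$, no competitor rules out solutions nearly orthogonal to a typical signal at noise level $\delta$. Thus unlimited computation spent on adapting a polynomial size penalty to Gaussian sensors does not remove the quadratic barrier for stability guarantees with a bounded number of signals.
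\end{abstract}

\section{Introduction}

In compressive sensing with uncalibrated phases, $K$-sparse signals $\x_1,\dots,\x_L\in\mathbb C^N$ are observed through
\begin{equation}
y_{i,\ell}=e^{j\theta_i}\m_i'\x_\ell,\qquad i=1,\dots,M,\quad \ell=1,\dots,L.
\end{equation}
The sensors $\m_i\in\mathbb C^N$ are known, the phases $\theta_i$ are not, and $'$ is the conjugate transpose. For $L=1$ this is sparse phase retrieval. Stack the signals into $\x\in\mathbb C^{LN}$ and put $\X=\x\x'$. The products $y_{i,k}y_{i,\ell}'$ do not depend on the phases, and they are the entries of $\A_i\X$, where
\begin{equation}
\A_i\Z\triangleq\big[\m_i'\Z_{k,\ell}\m_i\big]_{k,\ell=1}^L,\qquad \A\Z\triangleq(\A_i\Z)_{i=1}^M,
\end{equation}
and $\Z_{k,\ell}$ are the $N\times N$ blocks of $\Z$. One can therefore estimate $\X$ by minimizing a convex penalty $f$ over the matrices $\Z\succcurlyeq0$ that fit the data. PhaseLift \cite{CSV} uses the trace. Quadratic basis pursuit \cite{Ohlsson} and its extension to phase calibration \cite{BilenCal,Bilen} use
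\begin{equation}\label{eq:flambda}
f_\lambda(\Z)=\Tr(\Z)+\lambda\|\Z\|_1 .
\end{equation}

Bilen, Puy, Gribonval and Daudet \cite{Bilen} showed that $\lambda$ need not be found by trial and error. Given the sensors and a test signal, three convex programs decide a sufficient condition for recovery and return an interval of successful weights. The family \eqref{eq:flambda} is, however, limited. For real Gaussian sensors and flat signals, Li and Voroninski \cite{LV} showed that it needs about $K^2$ measurements whatever the weight, as long as $M$ is well below $N$. Oymak \emph{et al.} \cite{Oymak} proved a similar limitation for combinations of norms and concluded that a different kind of relaxation is required. Convexity itself is not the obstacle. In the real case, the atomic norm of McRae \emph{et al.} \cite{McRae} needs only $O(K\log(eN/K))$ measurements, but no efficient way to optimize it is known.

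This leaves the question behind \cite{Bilen}: for the sensors at hand, does \emph{any} penalty that can be written as a semidefinite program of moderate size work, and can it be found? Such penalties do not form a convex family. A good one could also exploit properties of the sensors that take exponential time to discover. Optimal regularizers for a signal model are studied in \cite{TGV}, semidefinite regularizers are fitted to data in \cite{SC}, and nested relaxations are compared in \cite{CJ}. To our knowledge, no earlier method competes with all semidefinite penalties of a given size.

Statements about all small convex programs are known in the theory of extended formulations. Lee, Raghavendra and Steurer \cite{LRS} showed that the sum-of-squares hierarchy is optimal among polynomial size semidefinite relaxations of constraint satisfaction problems. Exponential size lower bounds were obtained recently \cite{KL,BI}. These results concern the worst case over instances that share one relaxation. Fawzi \cite{Fawzi} bounded the Gaussian width of polyhedral relaxations of the set of density matrices. A width bound controls recovery only when the relaxation is chosen independently of the measurements.

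In this paper we answer the question for stable recovery of random sparse signals, up to a quasi-polynomial increase in size. Theorem~\ref{thm:main} holds for \emph{every} set of sensors of normalized energy, random or structured. It shows that it is enough to tune the weights of a trace on one fixed lift, and that this tuning is a convex problem. Theorem~\ref{thm:gauss} treats Gaussian sensors. For bounded $L$, it shows that a polynomial size penalty needs about $\min(K^2,N)$ measurements to give a stability guarantee, even if it is designed after the sensors are drawn. No complexity assumption is used. Both theorems concern guarantees in the presence of noise, and neither makes a claim about exact but unstable recovery.

\section{An Algorithm to Determine the Weights}\label{sec:alg}

\begin{algorithm}[t]
\caption{\textit{W-Cal}: find a near-optimal penalty for the sensors $\m_1,\dots,\m_M$}\label{alg}
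\begin{algorithmic}[1]
\STATE From $T$ random signals, form the empirical means $\hat\X_\alpha$ of $\X h_\alpha$ for $|\alpha|\le D$
\STATE $\Psi\gets\sum_{|\alpha|\le D}e^{-\tau|\alpha|}\hat\X_\alpha h_\alpha$, \quad $\W_1\gets\vartheta\I$
\FOR{$t=1,\dots,T$}
\STATE Draw a new signal $\x$ and find a maximizer $(\Z,\Y)$ of \eqref{eq:q} for $(\W_t,\x)$
\STATE $\W_{t+1}\gets$ projection of $\W_t-\vartheta T^{-1/2}(\I-\Y)$ onto $\mathcal W$
\ENDFOR
\RETURN $\W=\frac1T\sum_{t=1}^T\W_t$ and the penalty $f_\W$ of \eqref{eq:fW}
\end{algorithmic}
\end{algorithm}

The method is given in Algorithm~\ref{alg}. We first define the objects that appear in it. The symbols $C,C_0,C_1,\dots$ denote absolute constants, and $C$ may change from line to line.

\emph{Signals.} We use the random model of the experiments in \cite{Bilen}, normalized. The supports are independent uniform $K$-subsets, $1\le K<N$. The non-zero entries are independent standard complex Gaussians, and $\x$ is then scaled to unit norm. We generate each support from the $K$ largest of $N$ independent Gaussian scores. Thus $\X=\X(\xi)$ is a function of a standard Gaussian vector $\xi\in\mathbb R^{3LN}$. It lies in $\Sp\triangleq\{\Z\succcurlyeq0:\Tr\Z=1\}$.

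\emph{Penalties.} A convex set has \emph{size} at most $r$ if it is an affine image of an affine section of the cone of real positive semidefinite $r\times r$ matrices. A \emph{penalty} is a proper closed convex function, and its size is that of its epigraph. No bound is placed on the coefficients of the representation. The value $+\infty$ is allowed, so constraints are included. We use the standard calculus of such representations \cite{BN}. A bounded number of sums, intersections, affine images or preimages, and attained partial minimizations keeps the size polynomial in $r$ and the dimensions. The set $\Sp$ and the norms used below have size polynomial in $MNL$.

\emph{Guarantees.} We measure data by $|g|\triangleq\frac1M\sum_i\|g_i\|_F$. For $\kappa\ge1$, define
\begin{equation}\label{eq:eta}
\eta_f(\x)\triangleq\max_{\Z\in\Sp}\Big\{1-\langle\X,\Z\rangle+f(\X)-f(\Z)-\kappa|\A(\Z-\X)|\Big\},\qquad \Rk(f)\triangleq\E\,\eta_f(\x),
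\end{equation}
with $\eta_f(\x)=\infty$ if $f(\X)=\infty$. Note that $\eta_f\ge0$ and $\Rk(0)\le1$. If the data are $g=\A\X+n$ with arbitrary noise $n$, and $\hat\X$ minimizes $f(\Z)+\kappa|\A\Z-g|$ over $\Sp$, then comparison with $\X$ gives
\begin{equation}
\tfrac12\|\hat\X-\X\|_F^2\le1-\langle\X,\hat\X\rangle\le\eta_f(\x)+2\kappa|n| .
\end{equation}
So $\Rk(f)$ is the mean error that $f$ guarantees with noise amplification $\kappa$. It is a quantitative form of the test on descent directions in \cite{Bilen}. The condition $\eta_f(\x)=0$ is a sharpness inequality of the kind studied in \cite{DW}, and \eqref{eq:eta} has the form of the hinge loss of structured prediction \cite{Tso}.

\emph{The lift.} Let $h_\alpha$ be the orthonormal Hermite polynomials in $\xi$. Let $\h$ be the vector of those of degree at most $D$, and let $J\le(3LN+1)^D$ be its length. A \emph{pseudo-expectation} is a linear functional $\pE$ on polynomials of degree at most $2D$ with $\pE1=1$ and $\pE[\h\h^T]\succcurlyeq0$ \cite{Lasserre}. Evaluation at a point is an example. The matrices $\Y=\pE[\h\h^T]$ form a set $\mathcal Y$ of size at most $J$, and $\I\in\mathcal Y$. If $\Psi$ is a Hermitian matrix polynomial of degree at most $D$, then $\Psi[\Y]\triangleq\pE\Psi$ is linear in $\Y$. We use the penalties
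\begin{equation}\label{eq:fW}
f_\W(\Z)\triangleq\min_{\Y\in\mathcal Y}\ \Tr(\W\Y)+\big\|\Z-\Psi[\Y]\big\|_\kappa,\qquad \|\Z\|_\kappa\triangleq\|\Z\|_F+\kappa|\A\Z|,
\end{equation}
where $\Psi$ is the approximation of $\X(\xi)$ built in line 2. For a target accuracy $\delta$, the weights range over
\[
\mathcal W\triangleq\{\W\succcurlyeq\vartheta\I:\ \Tr\W\le b\},\qquad \vartheta\triangleq\frac{\delta}{16J},\qquad b\triangleq\frac{5\kappa^2N^2}{\vartheta}.
\]
Line 4 solves the semidefinite program
\begin{equation}\label{eq:q}
q(\W,\x)\triangleq\max_{\Z\in\Sp,\,\Y\in\mathcal Y}\Big\{1-\langle\X,\Z\rangle-\Tr(\W\Y)-\|\Z-\Psi[\Y]\|_\kappa-\kappa|\A(\Z-\X)|\Big\}.
\end{equation}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $\m_1,\dots,\m_M$ be any sensors with $\sum_i\|\m_i\|_2^2\le2MN$, and let the signals follow the model above. Let $\kappa\ge1$, $0<\delta\le\frac12$, $r\ge3MNL$, and
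\[
r_+\triangleq\exp\big((\kappa\log r/\delta)^C\big).
\]
For suitable $\tau,D,T$, Algorithm~\ref{alg} draws at most $r_+$ signals and solves at most $r_+$ semidefinite programs of size at most $r_+$. It returns a penalty $f_\W$ of size at most $r_+$. With probability at least $1-\delta$,
\begin{equation}
\Rk(f_\W)\le\Rk(f)+\delta\qquad\text{for every penalty $f$ of size at most $r$.}
\end{equation}
\end{theorem}

If $r$ is polynomial in $N$ and $\kappa/\delta$ is polylogarithmic, then $r_+$ is quasi-polynomial in $N$.

The proof needs four lemmas. The first three hold for a standard Gaussian vector $\xi$ of any dimension. Let $\Pi_k$ be the projection onto the Hermite polynomials of degree $k$, and let $P_s=\sum_ke^{-sk}\Pi_k$ be the noise operator. Then $P_s\phi(\xi)=\E[\phi(\tilde\xi)\mid\xi]$, where $\tilde\xi$ is a copy of $\xi$ with correlation $e^{-s}$. The $L^p$ norms of vector or matrix functions refer to the Euclidean or Frobenius norm of their values.

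We use the theorem of Weissler and Epperson \cite{Weissler,Epperson} in the following form: $\sum_kz^k\Pi_k$ is a contraction of complex $L^4$ whenever $2|\mathrm{Im}\,z|\le\sqrt3(1-|z|^2)$. The first lemma follows from it by a known argument \cite{MN,EI}.

\begin{lemma}\label{lem:approx}
If $\phi$ is real, $\|\phi\|_{L^4}\le1$ and $0<s\le1$, then some polynomial $p$ of degree at most $d$ satisfies $\|P_s\phi-p\|_{L^4}\le\exp(-ds^{3/2}/3)$.
\end{lemma}

\begin{proof_lm}
By density we may assume that $\phi$ is a polynomial. By duality it suffices to bound $\E[uP_s\phi]$, where $\|u\|_{L^{4/3}}\le1$ and $u$ annihilates the polynomials of degree at most $d$. The function $a(z)=\sum_kz^k\E[u\Pi_k\phi]$ vanishes to order $d+1$ at $0$. It is bounded by $1$ on the region above, whose interior is $|\arg\frac{1+z}{1-z}|<\frac\pi3$. With $\omega(z)=(\frac{1+z}{1-z})^{3/2}$, the function $\frac{\omega-1}{\omega+1}$ maps this interior conformally onto the unit disc and fixes $0$. At $z=e^{-s}$ we have $1<\omega\le(3/s)^{3/2}$. The Schwarz lemma gives
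\[
|a(e^{-s})|\le\Big(\frac{\omega-1}{\omega+1}\Big)^{d+1}\le e^{-2d/\omega}\le e^{-ds^{3/2}/3}.
\]
\qed
\end{proof_lm}

The next lemma turns a positive semidefinite function into a sum of squares of low degree. The use of entropy for this purpose goes back to \cite{LRS}, and the lifting theorem of \cite{KL} also involves a noise operator. We need a Gaussian version with an $L^2$ error, so we give a full proof.

\begin{lemma}\label{lem:sos}
Let $\B(\xi)$ be a measurable real symmetric $r\times r$ matrix with $0\preccurlyeq\B\preccurlyeq\I$. Let $0<\tau\le1$ and $0<\varepsilon\le\frac12$. There are finitely many symmetric matrix polynomials $\V_j$ of degree at most $C\tau^{-3/2}\log^4(r/\varepsilon)$ such that $\|P_\tau\B-\sum_j\V_j^2\|_{L^2}\le\varepsilon$.
\end{lemma}

\begin{proof_lm}
Write $m(\B)=\E\Tr\B$ and $H(\B)=\E\Tr(\B\log\B)$. Put
\[
m_0=\varepsilon^2/4,\qquad k=\lceil2\log(r/m_0)\rceil,\qquad s=\tau/k^2 .
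\]
Noise preserves $m$. If $m(\B)\ge m_0$, Jensen's inequality for the eigenvalues gives
\begin{equation}\label{eq:range}
0\ge H(\B)\ge m(\B)\log\frac{m(\B)}r\ge-\frac k2\,m(\B).
\end{equation}

For scalars, $a\log(a/c)-a+c\ge(\sqrt a-\sqrt c)^2$. Apply this to pairs of eigenvalues of two positive semidefinite matrices, and sum with the squared overlaps of the eigenvectors as weights. If the range of $\mathbf A$ lies in that of $\mathbf C$, this yields
\[
\Tr\mathbf A(\log\mathbf A-\log\mathbf C)-\Tr\mathbf A+\Tr\mathbf C\ge\|\mathbf A^{1/2}-\mathbf C^{1/2}\|_F^2 .
\]
Take $\mathbf A=\B(\tilde\xi)$ and $\mathbf C=P_s\B(\xi)$, for which the range condition holds almost surely. Let $\F=\B^{1/2}$. Since the conditional mean is the best predictor in $L^2$,
\begin{equation}\label{eq:drop}
H(\B)-H(P_s\B)\ge\E\|\F(\tilde\xi)-P_s\F(\xi)\|_F^2=m\big(P_s\B-(P_s\F)^2\big).
\end{equation}
The matrix $P_s\B-(P_s\F)^2$ is a conditional variance, so it lies between $0$ and $\I$.

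Suppose that $m(\B)\ge m_0$. By \eqref{eq:range}, one of the $k$ steps of the sequence $\B,P_s\B,\dots,P_{ks}\B$ lowers $H$ by at most $m(\B)/2$. Applying \eqref{eq:drop} at that step, we obtain $i\le k$ and a decomposition
\[
P_{is}\B=(P_s\F_1)^2+\B_1,\qquad 0\preccurlyeq\F_1,\B_1\preccurlyeq\I,\qquad m(\B_1)\le m(\B)/2 .
\]
Repeat with $\B_1$, and stop when the remainder has mass at most $m_0$. As $2^{-k}r\le m_0$, this takes at most $k$ rounds and total time at most $k^2s=\tau$. Applying the unused noise gives
\[
P_\tau\B=\sum_{i\le k}P_{t_i}\big[(P_s\F_i)^2\big]+\B_*,\qquad t_i\ge0,\qquad \|\B_*\|_{L^2}^2\le m(\B_*)\le\varepsilon^2/4 .
\]

Apply Lemma~\ref{lem:approx} to each entry of $\F_i$. We get a symmetric polynomial $\V_i$ of degree at most $\lceil3s^{-3/2}\log(6kr/\varepsilon)\rceil$ with $\|P_s\F_i-\V_i\|_{L^4}\le\varepsilon/(6k)$. Since $0\preccurlyeq P_s\F_i\preccurlyeq\I$, it follows that $\|(P_s\F_i)^2-\V_i^2\|_{L^2}\le\varepsilon/(2k)$. Hence $\sum_iP_{t_i}(\V_i^2)$ is within $\varepsilon$ of $P_\tau\B$.

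Finally, $P_t(\V^2)$ is a sum of squares of no larger degree. Indeed, if $\V(e^{-t}\xi+\sqrt{1-e^{-2t}}\,\xi_1)=\sum_\alpha\V_\alpha(\xi)h_\alpha(\xi_1)$, then $P_t(\V^2)=\sum_\alpha\V_\alpha^2$. \qed
\end{proof_lm}

The central step is that convex functions of small size satisfy a form of Jensen's inequality for pseudo-expectations. The correction term $w$ has small mean under the Gaussian law, although $\pE w$ can be large.

\begin{lemma}\label{lem:jensen}
Let $r\ge5$, $0<\tau\le1$ and $D\ge C_0\tau^{-3/2}\log^4r$, where $C_0$ is large enough. Let $F$ be a convex $r$-Lipschitz function of size at most $r$ on a Euclidean space of dimension at most $r$. Let $\Phi(\xi)$ take values in this space, with $\|\Phi\|_{L^4}\le r$. Let $\Psi$ be a polynomial map of degree at most $D$ with $\|\Psi-P_\tau\Phi\|_{L^2}\le r^{-3}$. Then there are a polynomial $p$ of degree at most $D$ and a sum of squares $w$ of degree at most $2D$ such that
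\begin{equation}
\|p-P_\tau(F\circ\Phi)\|_{L^2}\le1/r,\qquad \E w\le1/r,
\end{equation}
and $F(\pE\Psi)\le\pE(p+w)$ for every pseudo-expectation $\pE$. In particular $F\circ\Psi\le p+w$ at every point.
\end{lemma}

\begin{proof_lm}
We may assume $F(0)=0$. By truncation and rounding, choose $\Phi_0$ with finitely many values, all of norm at most $r^6$, such that $\|\Phi-\Phi_0\|_{L^2}\le r^{-3}$. Let $\mathcal K$ be the intersection of the epigraph of $F$ with the centered ball of radius $\rho=2r^7$. It has a representation of size $r_1\le r^C$, with affine map $\varphi=(\varphi_1,\varphi_2)$. For each value $z$ of $\Phi_0$, choose a matrix $\B_z\succcurlyeq0$ in this representation with $\varphi(\B_z)=(z,F(z))$. We may append a diagonal entry $1$, so that $\B_z\neq0$.

We first rescale the representation, in the spirit of \cite{BDP}. Restrict the $\B_z$ to the sum of their ranges and maximize the determinant over their convex hull. After a congruence the maximizer is $\I$, and first order optimality gives $\Tr\B_z\le r_1$. Let $\mathcal L$ be the affine hull of the $\B_z$, and let $\Pi$ be the orthogonal projection onto it. The positive semidefinite matrices of $\mathcal L$ are mapped into $\mathcal K$, and they include the unit Frobenius ball of $\mathcal L$ around $\I$. Hence $\varphi$ is $\rho$-Lipschitz on $\mathcal L$. We redefine it outside $\mathcal L$ by $\varphi=\varphi\circ\Pi$.

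Let $\B\succcurlyeq0$ and $t=\|\B-\Pi\B\|_F$. Then $(\Pi\B+t\I)/(1+t)$ is a positive semidefinite element of $\mathcal L$. So $\varphi(\B)$ is within $2\rho t$ of $\mathcal K$, and
\begin{equation}\label{eq:repair}
F(\varphi_1(\B))\le\varphi_2(\B)+2\rho(r+1)\|\B-\Pi\B\|_F .
\end{equation}

Apply Lemma~\ref{lem:sos} to $\B_{\Phi_0(\xi)}/r_1$ and rescale. We obtain a matrix sum of squares $\Sm$ with $\|\Sm-P_\tau\B_{\Phi_0}\|_{L^2}\le r^{-12}$. Its degree is at most $D$ if $C_0$ is large. Put
\[
p=\varphi_2(\Sm),\qquad \mathbf e=\Big(2\rho(r+1)(\Sm-\Pi\Sm),\ \ r\big(\varphi_1(\Sm)-\Psi\big)\Big),\qquad w=\frac1{2r}+r\|\mathbf e\|_2^2 .
\]
The function $P_\tau\B_{\Phi_0}$ takes values in $\mathcal L$, and its image under $\varphi$ is $(P_\tau\Phi_0,P_\tau(F\circ\Phi_0))$. Therefore
\[
\|p-P_\tau(F\circ\Phi)\|_{L^2}\le\rho r^{-12}+r^{-2}\le1/r,\qquad
\|\mathbf e\|_{L^2}\le\rho(3r+2)r^{-12}+2r^{-2}\le3r^{-2},
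\]
and so $\E w\le1/r$. Every pseudo-expectation satisfies $\pE\Sm\succcurlyeq0$ and $\|\pE\mathbf e\|_2^2\le\pE\|\mathbf e\|_2^2$. Using \eqref{eq:repair} with $\B=\pE\Sm$ and the Lipschitz property of $F$, we get
\[
F(\pE\Psi)\le\pE p+\sqrt2\,\|\pE\mathbf e\|_2\le\pE(p+w).
\]
\qed
\end{proof_lm}

The last lemma shows that a little noise on $\xi$ moves the signal and its measurements only a little.

\begin{lemma}\label{lem:stable}
If $\sum_i\|\m_i\|_2^2\le2MN$ and $0<\tau\le1$, then $\E\|\X-P_\tau\X\|_\kappa\le C\kappa\,\tau^{1/8}\log^{1/4}(N/\tau)$.
\end{lemma}

\begin{proof_lm}
Tildes refer to a copy $\tilde\xi$ with correlation $e^{-\tau}$. Consider one signal, with supports $\Omega$ and $\tilde\Omega$. Except with probability $\tau$, each score moves by at most $\Delta=C\sqrt{\tau\log(N/\tau)}$. In that case, every index in $\Omega\setminus\tilde\Omega$ has its score in $[t,t+2\Delta]$, where $t$ is the $(K+1)$-th largest score. Given $t$ and $\Omega$, the scores in $\Omega$ are Gaussians conditioned to exceed $t$, so their density is at most $|t|+1$. As $\E|t|\le C\sqrt{\log N}$, the expected cardinality of $\Omega\setminus\tilde\Omega$ is at most $CK\sqrt\tau\log(N/\tau)$.

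Let $\x^\circ$ be the stacked signal before normalization. It follows that
\[
\beta\triangleq\E\|\x^\circ-\tilde\x^\circ\|_2^2/(KL)\le C\sqrt\tau\log(N/\tau).
\]
We have $\|\x-\tilde\x\|_2\le2\min(1,\|\x^\circ-\tilde\x^\circ\|_2/\|\x^\circ\|_2)$. The Chernoff bound gives $\mathbb P(\|\x^\circ\|_2^2\le uKL)\le eu$. With $u=\sqrt\beta$ we obtain $\sigma^2\triangleq\E\|\x-\tilde\x\|_2^2\le C\sqrt\beta$.

The law of $(\x,\tilde\x)$ is invariant under signed permutations of the $N$ coordinates. Hence, for $\mathbf z$ equal to $\x$, $\tilde\x$ or $\x-\tilde\x$,
\[
\E\sum_\ell|\m_i'\mathbf z_\ell|^2=\frac{\|\m_i\|_2^2}{N}\,\E\|\mathbf z\|_2^2 .
\]
Now use $\|\mathbf a\mathbf a'-\mathbf c\mathbf c'\|_F\le\|\mathbf a-\mathbf c\|_2(\|\mathbf a\|_2+\|\mathbf c\|_2)$ and the Cauchy--Schwarz inequality. They give $\E\|\X-\tilde\X\|_\kappa\le(2+4\kappa)\sigma$, and Jensen's inequality concludes. \qed
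\end{proof_lm}

\begin{proof_thm}
Take $\hat r=(r\kappa/\delta)^{C_1}$, $\tau=(\delta/(\kappa\log r))^{C_2}$ and $D=\lceil C_0\tau^{-3/2}\log^4\hat r\rceil$, with $C_1,C_2$ large. We use throughout that $\|\cdot\|_\kappa\le3\kappa N\|\cdot\|_F$.

Truncating $P_\tau\X$ at degree $D$ costs at most $e^{-\tau D}\le\hat r^{-3}/2$ in $L^2$. The sampling in line 1 has mean squared error at most $J/T$. If $T\ge8J\hat r^6/\delta$, then with probability at least $1-\delta/2$ we have $\|\Psi-P_\tau\X\|_{L^2}\le\hat r^{-3}$. We work on this event. Lemma~\ref{lem:stable} then gives $\E\|\X-\Psi\|_\kappa\le\delta/4$. Define the convex function
\[
G(\W)\triangleq\Tr\W+\E\,q(\W,\x).
\]

\textbf{Step 1: $\Rk(f_\W)\le G(\W)+\delta/4$ for every $\W\in\mathcal W$.}
By definition, $\eta_{f_\W}(\x)=f_\W(\X)+q(\W,\x)$. Taking $\Y=\h(\xi)\h(\xi)^T$ in \eqref{eq:fW} gives $f_\W(\X)\le\h^T\W\h+\|\X-\Psi\|_\kappa$. The claim follows since $\E\,\h^T\W\h=\Tr\W$.

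\textbf{Step 2: $\min_{\mathcal W}G\le\Rk(f)+\delta/4$ for every $f$ of size at most $r$.}
We may assume $\Rk(f)<\infty$. Put
\[
F(\Z)=\min_{\Z_1\in\Sp}\ f(\Z_1)+\|\Z-\Z_1\|_\kappa .
\]
This function is convex, $1$-Lipschitz for $\|\cdot\|_\kappa$, and of size at most $\hat r$. We have $F(\X)\le f(\X)$. If $\Z_1$ attains the minimum, the triangle inequality gives
\[
\langle\X,\Z\rangle+F(\Z)+\kappa|\A(\Z-\X)|\ \ge\ \langle\X,\Z_1\rangle+f(\Z_1)+\kappa|\A(\Z_1-\X)| .
\]
Hence $\Rk(F)\le\Rk(f)$. Adding a constant does not change $\Rk$, so we assume $F(0)=0$. Then $|F(\X)|\le3\kappa N$.

Apply Lemma~\ref{lem:jensen} with $\hat r$ and $\Phi=\X$. Write $p=\mathbf c^T\h$, so that $\|\mathbf c\|_2\le4\kappa N$, and put $c_0=\|\mathbf c\|_2^2/(4\vartheta)$. The constant $1$ is an entry of $\h$ and $w$ is a sum of squares. So there is $\W\succcurlyeq\vartheta\I$ with
\[
\h^T\W\h=\vartheta\|\h\|_2^2+\vartheta\Big\|\h+\frac{\mathbf c}{2\vartheta}\Big\|_2^2+w=c_0+p+w+2\vartheta\|\h\|_2^2 .
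\]
Taking the Gaussian mean gives
\begin{equation}\label{eq:trW}
\Tr\W\le c_0+\E F(\X)+2/\hat r+2\vartheta J\le c_0+\E F(\X)+\delta/4\le b,
\end{equation}
so $\W\in\mathcal W$. Applying a pseudo-expectation instead gives $\Tr(\W\Y)\ge c_0+F(\Psi[\Y])$ for all $\Y\in\mathcal Y$. As $F$ is $1$-Lipschitz, $f_\W\ge c_0+F$ everywhere. Thus $q(\W,\x)\le\eta_F(\x)-F(\X)-c_0$. Together with \eqref{eq:trW}, this gives $G(\W)\le\Rk(F)+\delta/4$.

\textbf{Step 3: the algorithm minimizes $G$.}
The matrix $\I-\Y$ in line 5 is an unbiased estimate of a subgradient of $G$ at $\W_t$. Comparing the maximizer $\Y$ with $\I\in\mathcal Y$ gives
\[
\vartheta\Tr\Y\le\Tr\W_t+\|\Z-\Psi[\I]\|_\kappa\le b+9\kappa N\le2b .
\]
Hence $\|\I-\Y\|_F\le3b/\vartheta$. The diameter of $\mathcal W$ is at most $2b$. For the averaged projected stochastic subgradient method with step $s$, diameter $d$ and subgradients of norm at most $a$, the expected gap is at most $d^2/(2sT)+sa^2/2$ \cite{NJLS}. Here this is at most $7b^2/(\vartheta\sqrt T)$. Take $T$ large enough to make it at most $\delta^2/4$. By Markov's inequality the output satisfies $G(\W)\le\min_{\mathcal W} G+\delta/2$ with probability at least $1-\delta/2$.

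The three steps give $\Rk(f_\W)\le\Rk(f)+\delta$. The number $T$ and the sizes of \eqref{eq:fW}, \eqref{eq:q} and the projection in line 5 are polynomial in $J$ and $\hat r$. They are therefore bounded as stated. \qed
\end{proof_thm}

\begin{remark}
The output also tests whether a good penalty exists. Each value $\eta_{f_\W}(\x)$ is given by two semidefinite programs, so $\Rk(f_\W)$ can be estimated by simulation. No penalty of size $r$ guarantees a mean error below $\Rk(f_\W)-\delta$ for these sensors. Sparsity enters the proof only through Lemma~\ref{lem:stable}. The theorem therefore holds for any other model of unit vectors $\x(\xi)$, $\xi\in\mathbb R^{3LN}$, that satisfies the same bound.
\end{remark}

\section{Results for Gaussian Sensors}

We now bound what any penalty of a given size, including the output of Algorithm~\ref{alg}, can achieve for independent standard complex Gaussian sensors. The penalty is chosen after the sensors, so their randomness cannot be used against it. Instead we fix the sensors and compare the law of the data with a Gaussian law.

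\begin{theorem}\label{thm:gauss}
There is an absolute constant $C$ with the following property. Let $0<\delta\le\frac12$, $r\ge3MNL$ and
\begin{equation}\label{eq:M}
\delta^{-C}\le M\le\frac{\min(K^2,N)}{(L\log r/\delta)^C}.
\end{equation}
With probability at least $1-\delta$ over Gaussian sensors, the following holds for all penalties $f$ of size at most $r$ simultaneously. With probability at least $1-\delta$ over the signals of Section~\ref{sec:alg}, there is $\Z\in\Sp$ with
\begin{equation}\label{eq:bad}
f(\Z)\le f(\X),\qquad|\A(\Z-\X)|\le\delta,\qquad\langle\X,\Z\rangle\le\delta .
\end{equation}
In particular, $\Rk(f)\ge1-(2+\kappa)\delta$.
\end{theorem}

Since $\E|\A\X|=1$, the tolerance $\delta$ in \eqref{eq:bad} is a relative noise level.

We condition on the signals up to a common signed permutation of the $N$ coordinates, and call each such class an \emph{orbit}. If the signals are linearly independent, we can write
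\[
[\x_1\ \cdots\ \x_L]=\mathbf P\U\Ga^T,\qquad\U'\U=\I_L,\qquad\|\Ga\|_F=1 .
\]
Here $\U$ and $\Ga$ are fixed and $\mathbf P$ is a uniform signed permutation matrix. Let $\v_i=e^{j\theta_i}(\m_i'\mathbf P\U)^T\in\mathbb C^L$, with independent uniform phases $\theta_i$, and let $\v=(\v_i)_i$. Then $\A\X=g(\v)$, where $g_i(\v)\triangleq\Ga\v_i\v_i'\Ga'$.

We write $\E_\pi$ and $\mathbb P_\pi$ for averages over $\mathbf P$ and the phases, with the sensors fixed. For functions of $\v$, the symbols $\E$, $P_\tau$, $h_\alpha$ and $L^p$ refer to the standard Gaussian law on $\mathbb C^{ML}\cong\mathbb R^{2ML}$. The next lemma is a second moment computation of the type used in the low-degree method \cite{KWB}. Its polynomials may depend on the sensors in any way.

\begin{lemma}\label{lem:low}
Let $D\ge1$, let $\mu=\max_{a,\ell}|U_{a,\ell}|^2$, and put $\zeta=6L^2(D+1)\sqrt M\max(\mu,N^{-1/2})$. Assume $\zeta D\le\frac14$. With probability at least $1-C\sqrt{\zeta D}$ over the sensors, all real polynomials $\phi$ and Hermitian matrix polynomials $\mathbf Q$ of degree at most $D$ satisfy
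\begin{equation}\label{eq:low}
\E_\pi\phi(\v)^2\le2\,\E\phi^2,\qquad\E_\pi\langle\X,\mathbf Q(\v)\rangle\le\sqrt\zeta\,\|\mathbf Q\|_{L^2}.
\end{equation}
\end{lemma}

\begin{proof_lm}
Tildes now refer to an independent draw of the permutation and the phases, with the same sensors. Put $\Rm=(\mathbf P\U)'\tilde{\mathbf P}\U$.

Each entry of $\Rm$ is a sum with independent random signs. The squared moduli of its coefficients add up to $\Sigma=\sum_ap_aq_{\sigma(a)}$, where $\sigma$ is a uniform permutation and $p,q$ are probability vectors with entries at most $\mu$. Let $n=D+1$; the assumption on $\zeta$ implies $n\le N/2$. Expand $\Sigma^n$ and sum over one index at a time. The indices already used contribute at most $n\mu^2$, and the others at most $2/N$ in conditional mean. Thus $\E\Sigma^n\le(n\mu^2+2/N)^n$. By Khintchine's inequality, each entry of $\Rm$ has $L^{2n}$ norm at most $3n\max(\mu,N^{-1/2})$. Therefore
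\begin{equation}\label{eq:mom}
\E\big(2L\sqrt M\,\|\Rm\|\big)^k\le\zeta^k,\qquad k\le2D+2,
\end{equation}
where $\|\cdot\|$ is the operator norm.

Fix both permutations. Let $c_k$ be the mean of $\sum_{|\alpha|=k}h_\alpha(\v)h_\alpha(\tilde\v)$ over the sensors and the phases. The pairs $(\v_i,\tilde\v_i)$ are independent. Given the phases, $\v_i$ and $\tilde\v_i$ are standard and jointly Gaussian, with cross-covariance of norm $\|\Rm\|$. So each of the at most $(2L)^d$ Hermite polynomials of degree $d$ in one sensor contributes at most $\|\Rm\|^d$ in absolute value. Odd degrees contribute zero, by the symmetry $\theta_i\mapsto\theta_i+\pi$. There are at most $M^{k/2}$ ways to split $k$ into $M$ even parts. Hence $|c_k|\le(2L\sqrt M\|\Rm\|)^k$.

Define
\[
a_k^2=\sum_{|\alpha|=k}\big(\E_\pi h_\alpha(\v)\big)^2,\qquad a_*^2=\sum_{|\alpha|\le D}\big\|\E_\pi[\X h_\alpha(\v)]\big\|_F^2 .
\]
Expand the squares using the two draws, and note that $0\le\langle\X,\tilde\X\rangle\le\|\Rm\|^2$. By \eqref{eq:mom}, the mean of $a_k^2$ over the sensors is at most $\zeta^k$ for $k\le2D$. The mean of $a_*^2$ is at most $\sum_{k\le D}\zeta^{k+2}\le2\zeta^2$. By Markov's inequality, with the stated probability,
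\[
\sum_{k=1}^{2D}a_kD^{k/2}\le e^{-2},\qquad a_*\le\sqrt\zeta .
\]
The second bound in \eqref{eq:low} now follows from the Cauchy--Schwarz inequality. For the first, Gaussian hypercontractivity \cite{OD} gives
\[
\|\Pi_k(\phi^2)\|_{L^2}\le D^{k/2}\|\phi^2\|_{L^{1+1/D}}\le D^{k/2}(1+2/D)^D\,\E\phi^2\le e^2D^{k/2}\,\E\phi^2 .
\]
Hence $\E_\pi\phi^2\le\E\phi^2+\sum_{k=1}^{2D}a_k\|\Pi_k(\phi^2)\|_{L^2}\le2\,\E\phi^2$. \qed
\end{proof_lm}

\begin{proof_thm}
Take $\tau=\delta^6/C_3$, $\hat r=r^{C_4}$ and $D=\lceil C_0\tau^{-3/2}\log^4\hat r\rceil$, with $C_3,C_4$ large. The constant in \eqref{eq:M} is chosen last. In particular $M^{-1/2}\le\sqrt\tau$ and $1/\hat r\le\sqrt\tau$.

\textbf{Step 1: good pairs.}
Call a pair (sensors, orbit) \emph{good} if the signals are linearly independent, $\sum_i\|\m_i\|_2^2\le2MN$, and \eqref{eq:low} holds up to degree $D+2$ with $\sqrt\zeta\le\delta^2/8$.

Consider the $N\times L$ signal matrix before normalization. By Bernstein's inequality, except with probability $\delta^2/8$, its entries have squared modulus at most $C\log r$ and its Gram matrix is entrywise within $C\sqrt{K\log r}$ of $K\I$. By \eqref{eq:M}, the Gram matrix is then at least $\frac K2\I$. This gives $\mu\le CL\log r/K$. The energy bound fails with probability at most $1/(MN)$. With Lemma~\ref{lem:low} and \eqref{eq:M}, a pair is therefore good with probability at least $1-\delta^2/2$.

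Hence, with probability at least $1-\delta$ over the sensors, the orbits that are not good have probability at most $\delta/2$. This event does not involve $f$. It remains to show that, for a good pair and any $f$, \eqref{eq:bad} can be satisfied with $\mathbb P_\pi$-probability at least $1-\delta/2$.

Let $t\in\mathbb R\cup\{\infty\}$ be the smallest value with $\mathbb P_\pi(f(\X)\le t)\ge\delta/4$. Then $\mathbb P_\pi(f(\X)<t)<\delta/4$. The set $\mathcal C=\{\Z\in\Sp:f(\Z)\le t\}$ is compact, convex, and of size at most $r^C$. Write $\langle u,g\rangle=\frac1M\sum_i\Tr(u_ig_i)$ for tuples of Hermitian matrices, and put $\psi(u)=\max_{\Z\in\mathcal C}\langle u,\A\Z\rangle$. By the minimax theorem,
\begin{equation}\label{eq:dist}
d(\v)\triangleq\min_{\Z\in\mathcal C}|\A\Z-g(\v)|=\max_{u:\ \max_i\|u_i\|_F\le1}\ \langle u,g(\v)\rangle-\psi(u).
\end{equation}
Choose measurable optimizers $\Z(\v)$ and $u(\v)$, and let $\bar d=\E d$.

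Since $\|\Ga\|_F=1$, we have $\E\|g_i\|_F^k\le k!$. For a copy $\tilde\v$ with correlation $e^{-\tau}$, we also have $\|g_i(\v)-g_i(\tilde\v)\|_{L^2}\le C\sqrt\tau$. Resampling one $\v_i$ changes $d$ by at most $1/M$ times the change in $g_i$. So the Efron--Stein inequality gives $\|d-\bar d\|_{L^2}\le CM^{-1/2}\le C\sqrt\tau$.

\textbf{Step 2: Gaussian data can almost be fitted in $\mathcal C$.}
The function $\psi$ is $2N$-Lipschitz. To bound its size, restrict the representation of $\mathcal C$ to the smallest face of the cone containing its feasible matrices. The affine section then contains a positive definite matrix. By semidefinite duality, an affine function is non-negative on the feasible matrices if and only if it agrees on the section with $\langle\B,\cdot\rangle+s$ for some $\B\succcurlyeq0$ and $s\ge0$. Applied to $c-\langle u,\A\Z\rangle$, this describes the set $\{(u,c):\psi(u)\le c\}$ by linear equations in $(u,c,\B,s)$. Thus $\psi$ has size at most $\hat r$.

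By Lemma~\ref{lem:approx}, some polynomial map $u_D$ of degree at most $D$ satisfies $\|u_D-P_\tau u\|_{L^4}\le\hat r^{-3}$. Lemma~\ref{lem:jensen}, with $\hat r$, $F=\psi$ and $\Phi=u$, gives $\psi\circ u_D\le p+w$ everywhere. Let $\phi=\langle u_D,g\rangle-p$, which has degree at most $D+2$.

By \eqref{eq:dist}, $P_\tau d=P_\tau\langle u,g\rangle-P_\tau(\psi\circ u)$. Moreover,
\[
\big|P_\tau\langle u,g\rangle-\langle P_\tau u,g\rangle\big|(\v)\le\E\big[\,|g(\tilde\v)-g(\v)|\ \big|\ \v\big].
\]
By H\"older's inequality, $\|\langle u_D-P_\tau u,g\rangle\|_{L^2}\le C\hat r^{-3}$. These bounds give $\|\phi-P_\tau d\|_{L^2}\le C\sqrt\tau$, and hence $\|\phi-\bar d\|_{L^2}\le C\sqrt\tau$.

Now evaluate on the actual data. If $\X\in\mathcal C$, then $\langle u_D,g\rangle=\langle u_D,\A\X\rangle\le\psi(u_D)$, so $\phi\le w$. On this event $\bar d\le|\phi-\bar d|+w$. The event has probability at least $\delta/4$. Since $w$ is a sum of squares, \eqref{eq:low} gives
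\begin{equation}\label{eq:dbar}
\frac\delta4\,\bar d\le\E_\pi|\phi-\bar d|+\E_\pi w\le\sqrt2\,\|\phi-\bar d\|_{L^2}+2\,\E w\le C\sqrt\tau .
\end{equation}

\textbf{Step 3: the same fit works for the actual data, and misses $\X$.}
Define
\[
F(\Z,g)=\min_{\Z_1\in\mathcal C}\ \|\Z_1-\Z\|_F+|\A\Z_1-g| .
\]
This function is convex, $2$-Lipschitz, and of size at most $\hat r$. For $\Phi(\v)=(\Z(\v),g(\v))$ we have $F\circ\Phi=d$. Let $\Z_D$ be the truncation of $P_\tau\Z$ at degree $D$, so that $\|\Z_D\|_{L^2}\le1$. Lemma~\ref{lem:jensen} applies to $\Psi=(\Z_D,P_\tau g)$ and gives new polynomials $p,w$ with $F\circ\Psi\le p+w$. By \eqref{eq:low} and \eqref{eq:dbar},
\[
\E_\pi F(\Psi(\v))\le\sqrt2\,\big(\|d\|_{L^2}+1/\hat r\big)+2/\hat r\le C\sqrt\tau/\delta .
\]
Let $\Z_1\in\mathcal C$ attain the minimum in $F(\Psi(\v))$. Then
\[
\langle\X,\Z_1\rangle+|\A(\Z_1-\X)|\le\langle\X,\Z_D(\v)\rangle+F(\Psi(\v))+|P_\tau g(\v)-g(\v)| .
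\]
By \eqref{eq:low}, the first term on the right has $\E_\pi$-mean at most $\delta^2/8$, and the last at most $C\sqrt\tau$. For large $C_3$, the left side therefore has mean at most $\delta^2/4$. Both of its terms are non-negative, so both are at most $\delta$ except with probability $\delta/4$. Also $f(\Z_1)\le t\le f(\X)$ except with probability $\delta/4$. This proves \eqref{eq:bad}.

Finally, \eqref{eq:bad} gives $\eta_f(\x)\ge1-\delta-\kappa\delta$. Since $\eta_f\ge0$ always, the bound on $\Rk(f)$ follows. \qed
\end{proof_thm}

\begin{remark}\label{rem:tight}
For $L=1$, the order $\min(K^2,N)$ is attained by the classical penalties, as expected from \cite{CSV,LV}. We check this for our criterion, with $\kappa=3$. Let $u_i=e$ if $|y_{i,1}|>1$ and $u_i=0$ otherwise. The mean of $u_i\m_i\m_i'$ is $\I+\X$. Put $\mathbf\Delta=\frac1M\sum_iu_i\m_i\m_i'-\I-\X$. For $\Z\in\Sp$,
\[
1-\langle\X,\Z\rangle=\langle\I+\X,\X-\Z\rangle\le3|\A(\Z-\X)|+|\langle\mathbf\Delta,\Z-\X\rangle| .
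\]
For $f=0$ this gives $\eta_f\le2\|\mathbf\Delta\|$, whose mean is at most $C\sqrt{N/M}$ when $M\ge N$. Next let $M\ge\log(MN)$ and $f=\lambda\|\cdot\|_1$, with $\lambda=C\sqrt{\log(MN)/M}$. By Bernstein's inequality, all entries of $\mathbf\Delta$ have modulus at most $\lambda$ except with probability $1/M$. In that case $\eta_f\le2\lambda\|\X\|_1\le2\lambda K$, and in any case $\eta_f\le1+\lambda K$. So the mean of $\Rk(f)$ over the sensors is at most $2\lambda K+1/M$.
\end{remark}

\section{Conclusions}

The approach of \cite{Bilen}, which chooses weights by convex programs run on test signals, becomes essentially complete once the lift is enlarged. For any sensors of normalized energy, a weighted trace matches the mean stability guarantee of every semidefinite penalty of size $r$ on random sparse signals, up to an additive $\delta$. When $\kappa/\delta$ is polylogarithmic in $r$, both the size of the lift and the cost of finding the weights are quasi-polynomial in $r$.

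For Gaussian sensors and $L=1$, Theorem~\ref{thm:gauss} and Remark~\ref{rem:tight} give a strong form of the observation in \cite{Bilen} that little is gained beyond the $\ell_1$ norm. At a constant noise level and with the signal energy known, no polynomial size penalty improves on the $\ell_1$ norm and the semidefinite constraint by more than a polylogarithmic factor in the number of measurements needed for a guarantee. This holds even for penalties adapted to the sensors.

The results are asymptotic. The exponents are large, and Algorithm~\ref{alg} is not practical at the degree our proof requires. We have not determined the correct dependence on $L$ in Theorem~\ref{thm:gauss}. That theorem shows that the penalty and the noisy data do not exclude a wrong solution; it does not say that every minimizer is wrong. Whether the size $r_+$ in Theorem~\ref{thm:main} can be made polynomial in $r$ remains open.

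\end{document}
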